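# Certified Multi-Fidelity Optimization with Optimal Exponential Rates in the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** A certified algorithm maximizes an $L$-Lipschitz function $f$ of $d$ variables from approximate evaluations, priced according to their accuracy, and must prove a bound on its own error. The known upper and lower bounds on its cost differ by a factor exponential in $d$, even when $f$ is constant. We determine the exact exponential rate of the upper bound, for polynomially growing costs and for a class of domains that includes boxes and Euclidean convex bodies. Let $\lambda=\mathrm{Lip}(f)/L$. Up to a polynomial in $d$, the best constant in front of the complexity integral (which includes a boundary term) is $1$ for algorithms designed for $f$, $(1+\lambda)^d$ for a single randomized algorithm, and $(1+2\lambda)^d$ for a single deterministic algorithm. As a consequence, one deterministic algorithm is asymptotically optimal up to a polynomial in $d$ on every function that is $C^1$ near its maximizers, if these are interior. We also show that no algorithm is optimal up to such a factor on all Lipschitz functions.

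## 1. Introduction

We study the cost of maximizing a Lipschitz function $f:\mathcal X\subset\mathbb R^d\to\mathbb R$ when each value $f(x)$ can be bought at any accuracy $\alpha>0$ for a price $c(\alpha)$. One may think of a simulator with $d$ design parameters, whose mesh can be refined at the expense of computing time.

**Certified optimization.** De Montbrun and Gerchinovitz [5] formalized this problem for algorithms that must also output a guaranteed bound on their error. They proved upper and lower bounds that match up to a logarithm and a factor exponential in $d$, and described the removal of the latter as challenging, if not impossible. Zhao [12] has since shown how to remove the logarithm, and notes that the exponential gap remains. In this paper we separate the part of this gap that better algorithms can remove from the part that is inherent.

### 1.1. Setting

We use the model of [5]. Let $\mathcal X\subset\mathbb R^d$ be compact with nonempty interior, let $\|\cdot\|$ be a norm, and let $c:(0,\infty)\to[0,\infty)$ be non-increasing. The algorithm knows $L>0$, but not the $L$-Lipschitz function $f:\mathcal X\to\mathbb R$.

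> **Online protocol.** At each round $t\ge1$:
> 1. The algorithm picks $x_t\in\mathcal X$ and $\alpha_t>0$, and pays $c(\alpha_t)$.
> 2. It receives $y_t=E_t(x_t,\alpha_t)$.
> 3. It outputs a recommendation $x_t^*\in\mathcal X$ and a certificate $\xi_t\geq 0$.

**Definitions: environments and certified algorithms.** An *environment* for $f$ is a sequence $E=(E_t)$ with $|E_t(x,\alpha)-f(x)|\le\alpha$ for all $t,x,\alpha$. The set of these is $\mathcal E(f)$. The *noiseless* environment always answers $f(x)$. A deterministic algorithm is *certified* if $\xi_t\ge\max f-f(x_t^*)$ for all $t$, all $L$-Lipschitz $f$ and all $E\in\mathcal E(f)$. A randomized algorithm is certified if this holds for every value of its random seed. Whenever we take expectations, algorithms and environments are assumed measurable.

**Optimization goal.** Let $\sigma(A,E,\varepsilon)$ be the total cost paid by $A$ up to the first round with $\xi_t\le\varepsilon$, and $+\infty$ if there is no such round. Set
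$$\sigma(A,f,\varepsilon)=\sup_{E\in\mathcal E(f)}\mathbb E\,\sigma(A,E,\varepsilon),\qquad \sigma^*(f,\varepsilon)=\inf_A\sigma(A,f,\varepsilon),$$
where the infimum is over deterministic certified algorithms. These may be designed for $f$. We want a single algorithm whose cost is close to $\sigma^*(f,\varepsilon)$ for all $f$ and $\varepsilon$.

The first assumption below is in force throughout. The second is used only where stated.

**Assumption 1.1.** There is a $1$-Lipschitz map $\pi:\mathbb R^d\to\mathcal X$ with $\pi(x)=x$ on $\mathcal X$.

This holds for boxes with any $\ell_q$ norm, $1\le q\le\infty$ (clip the coordinates), and for convex bodies with the Euclidean norm (project). It implies that $\mathcal X$ is connected.

**Assumption 1.2.** The function $c$ is positive, and $c(\alpha)\le2^pc(2\alpha)$ for some $p\geq 0$ and all $\alpha>0$.

This is the condition under which the two bounds of [5] are comparable.

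### 1.2. Main contributions and outline of the paper

Suppose that $\mathrm{Lip}(f)\le\lambda L$ with $\lambda\in[0,1]$. Our bounds involve the integral $J$ of $c(r)/r^d$ over $\mathcal X$, where $r=\max f-f+\varepsilon$, and a version $\bar J$ with a boundary term. Both are defined in (1.1) below.

- In Section 2 we define the algorithm c.MF-Ray, which needs no knowledge of $\lambda$, $\varepsilon$ or $c$. Up to a polynomial in $d$, its cost is at most $(1+\lambda)^d\bar J$ in its randomized version and $(1+2\lambda)^d\bar J$ in its deterministic version. Up to the same polynomial, $\sigma^*$ is at most $\bar J$ (Theorem 2.2).
- In Section 3 we prove that the three bases $1$, $1+\lambda$ and $1+2\lambda$ are optimal, for every $\lambda\in[0,1]$ and every admissible domain (Theorem 3.2).
- In Section 4 we compare a single algorithm with $\sigma^*$. For smooth interior maximizers, c.MF-Ray is asymptotically optimal up to a polynomial in $d$. On the cube, the best worst-case ratio to $\sigma^*$ is polynomial in $d$ if and only if $\lambda=O(\log d/d)$. For fixed $d\ge2$, it has exact order $(1-\lambda)^{1-d}$.

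Two proofs are postponed to the appendices.

### 1.3. Related works

**Error certificates.** The main theorems of [5] involve a cost-weighted sum $S_{\beta,L}$ of packing numbers. On $[0,1]^d$ with the sup norm and the dyadic partition, they give
$$\frac{(1-\lambda)^d}{65^d\,(1+\lceil\log_2(L/\varepsilon)\rceil)}\,S_{16,L}\ \le\ \sigma^*(f,\varepsilon)\ \le\ \sigma(\text{c.MF-DOO},f,\varepsilon)\ \le\ 26^d\,S_{1/6,L}+c(L).$$
They extend the results of Bachoc, Cesari and Gerchinovitz [2] for exact evaluations.

The closest work to ours is [12]. For exact evaluations on the cube and $\lambda<1$, it proves in our notation that $J/\kappa_d(\lambda)-1$ queries are needed, with $\kappa_d$ as in (1.3). It also shows that $\kappa_d$ is optimal for algorithms designed for $f$. The upper bound used there is that of [2], of order $256^dJ$ in our normalization. We replace the base $256$ by its optimal values, at the price of a boundary term, which cannot be omitted. We also show that the factor $\kappa_d$ cannot be avoided when a single algorithm is compared with $\sigma^*$ and $d\geq2$. For $d=1$ and exact evaluations, the Piyavskii–Shubert algorithm [8, 11] is optimal up to an absolute constant [6].

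**Techniques.** Like [8, 11], we maximize an upper envelope of $f$, but we place our queries away from the maximizer. Random queries are used in a different way by LIPO [7]. The fact that random balls cover space with density $O(d\log d)$ goes back to Rogers [10], and Lemma 2.3 is an online version with radii chosen by an adversary. Its second-moment step is related to the analysis of smoothed data in [4]. Its derandomization follows the method of pessimistic estimators [9], used for online covering in [1], and the principle of [3] that randomization does not help against a fully adaptive adversary.

### 1.4. Notation

We write $B(x,\rho)$ for a closed ball, $v=\mathrm{vol}\,B(0,1)$, and $\varepsilon_0=L\,\mathrm{diam}(\mathcal X)$. We always take $\varepsilon\in(0,\varepsilon_0)$. The letter $C$ denotes absolute constants, which may change from line to line.

We extend $f$ to $\mathbb R^d$ as $f\circ\pi$, which preserves its Lipschitz constant. Let $x^\star\in\mathcal X$ be a maximizer, and set
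$$f^\star=f(x^\star),\qquad \Delta=f^\star-f,\qquad r=\Delta+\varepsilon,\qquad \bar r(z)=\max\{r(z),\tfrac L2\,\mathrm{dist}(z,\mathcal X)\}.$$

**The complexity integrals.** With $\mathcal X^+=\{z:\mathrm{dist}(z,\mathcal X)\le4\,\mathrm{diam}(\mathcal X)\}$ and $\beta\in(0,1]$, let
$$J_\beta=\frac{L^d}{v}\int_{\mathcal X}\frac{c(\beta r(x))}{r(x)^d}\,dx,\qquad \bar J_\beta=\frac{L^d}{v}\int_{\mathcal X^+}\frac{c(\beta\bar r(z))}{\bar r(z)^d}\,dz.\tag{1.1}$$
We call $\bar J_\beta-J_\beta$ the *boundary term*. It stays bounded as $\varepsilon\to0$ when all maximizers are interior (Lemma 4.1). Under Assumption 1.2,
$$J_\beta\le(2/\beta)^pJ_1\qquad\text{and}\qquad\bar J_\beta\le(2/\beta)^p\bar J_1,\tag{1.2}$$
and we write $P_d$ for any quantity $C_p\,d^{2+2p}\log^3(2d)$ in which $C_p$ depends only on $p$. For $\lambda<1$, let
$$\kappa_d(\lambda)=\int_0^1\frac{d\,t^{d-1}}{(1-\lambda t)^d}\,dt\ \le\ (1-\lambda)^{-d}.\tag{1.3}$$
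For $d\ge2$, bounding $t^{d-1}$ by $t^{d-2}$ and integrating gives $\kappa_d(\lambda)\le2(1-\lambda)^{1-d}$.

Dividing $f$, $\varepsilon$ and all accuracies by $L$, and rescaling the argument of $c$, **we assume from now on that $L=1$.**

## 2. The c.MF-Ray Algorithm, and its Cost Complexity

Set $\eta=1/(20d)$, and let $K$ be the least integer with $(1+\eta)^K\ge4/\eta$. After $t$ queries, the algorithm holds two envelopes on $\mathcal X$:
$$f^+(x)=\min_{i\le t}\Big\{y_i+\alpha_i+\max\big(\|x-x_i\|,\alpha_i/\eta\big)\Big\},\qquad f^-(x)=\max_{i\le t}\big\{y_i-\alpha_i-\|x-x_i\|\big\}.$$
It recommends a point $x_i$ that maximizes $y_i-\alpha_i$, with the certificate
$$\xi_t=\max_{\mathcal X}f^+-\max_{i\le t}(y_i-\alpha_i).\tag{2.1}$$

Queries are grouped in *stages*. A stage starts from a maximizer $u$ of $f^+$. It then searches along a ray from $u$ for a point whose evaluation only just suffices to lower $f^+(u)$.

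> **Algorithm 1 (c.MF-Ray).** Query an arbitrary point with accuracy $\eta\varepsilon_0$. Then repeat the following stage.
> 1. Let $u$ be the lexicographically first maximizer of $f^+$, and let $\theta=f^+(u)$.
> 2. Let $b\in\{2^j:j\in\mathbb Z\}$ satisfy $4b\le\theta-f^-(u)<8b$. The *class* of the stage is the pair $(b,\lfloor\theta/(\eta b)\rfloor)$.
> 3. Pick a direction $V\in B(0,1)$. Set $\rho_k=(1+\eta)^kb$ and $z_k=u+\rho_kV$ for $0\le k\le K$.
> 4. To *test* an index $k$, query $\pi(z_k)$ with accuracy $\eta b$. Call $k$ *low* if the answer is at most $\theta-(1+3\eta)\rho_k$, and *high* otherwise.
> 5. Test $0$. If it is high, set $k=0$. Otherwise test $K$, which is always high, and find by bisection an index $k$ such that $k$ is low and $k+1$ is high.
> 6. The *outcome* of the stage is $(Z,k)$ with $Z=z_k$, and its *radius* is $\rho=\rho_k$.

Since $\theta-f^-(u)\ge\xi_t$, step 2 is well defined while $\xi_t>0$. If the certificate reaches $0$, the algorithm repeats its last query forever. Lemma 2.4 checks that $K$ is always high. A stage makes at most $2+\lceil\log_2K\rceil\le C\log(2d)$ queries.

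In the randomized version $A_{\rm rand}$, the directions are independent and uniform in $B(0,1)$. In the deterministic version $A_{\rm det}$, they are chosen by the rule of Lemma 2.3(b), with a separate copy of the rule for each class.

**Lemma 2.1.** *For any sequence of queries, the certificates (2.1) are valid and non-increasing.*

*Proof.* The Lipschitz property gives $f^-\le f\le f^+$ on $\mathcal X$, and $f(x_t^*)\ge\max_{i\le t}(y_i-\alpha_i)$. A new query can only decrease $f^+$ and increase this last maximum. ∎

**Theorem 2.2.** *Let $c$ be non-increasing and $\beta=(80d)^{-2}$. There is $a_d\le Cd^2\log^3(2d)$ such that, for every $\lambda\in[0,1]$, every $f$ with $\mathrm{Lip}(f)\le\lambda$ and every $\varepsilon\in(0,\varepsilon_0)$,*
$$\sigma^*(f,\varepsilon)\le a_d\,\bar J_\beta,\qquad \sigma(A_{\rm rand},f,\varepsilon)\le a_d(1+\lambda)^d\bar J_\beta,\qquad \sigma(A_{\rm det},f,\varepsilon)\le a_d(1+2\lambda)^d\bar J_\beta.$$
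*Under Assumption 1.2, $a_d\bar J_\beta$ may be replaced by $P_d\bar J_1$.*

Four comments precede the proof.

**Related upper bounds.** A better analysis of c.MF-DOO could not give this result. Take $f=0$, $c=1$, the noiseless environment and the dyadic partition of the cube. The certificate of c.MF-DOO is then at least twice the side of its largest active cell. So it makes at least $(2/\varepsilon)^d=4^dJ_1$ queries, although $\lambda=0$.

**On the three bases.** The first $\lambda$ appears because an algorithm may stop without having seen a peak of height $\lambda\varepsilon$. The second appears because, against a deterministic algorithm, $f$ may be higher at the queried points than around them. Section 3 shows that both effects occur.

**On the boundary term.** It cannot be dropped. Take $f=0$ and $c=1$ on the cube with the sup norm, and $\varepsilon$ slightly below $1/2$. Then $J_1$ is close to $1$, while Lemma 3.3 applied to the vertices gives $\sigma^*\ge2^d-1$.

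**Limitations.** Our accuracies are finer than those of [5], so the two upper bounds are not comparable without Assumption 1.2. We also count evaluation costs only. Unlike c.MF-DOO, our algorithms are not claimed to be computationally efficient.

The proof rests on a *covering game* in which $f$ plays no role. Fix $b>0$ and the radii $\rho_k=(1+\eta)^kb$ for $0\le k<K$, so that $b\le\rho_k<4b/\eta$. At round $n$:

- an opponent either stops, or picks $u_n\in\mathbb R^d$ such that
$$\|u_n-Z_i\|>\rho_{k_i}+\eta b\quad\text{for all }i<n;\tag{2.2}$$
- the player picks $V_n\in B(0,1)$;
- the opponent sees $V_n$ and picks $k_n<K$, which defines $Z_n=u_n+\rho_{k_n}V_n$.

Let $T$ be the number of rounds played. Let $\mu_b$ be the measure on $\mathbb R^d\times\{0,\dots,K-1\}$ with density $1/(v\rho_k^d)$ on the $k$-th copy of $\mathbb R^d$.

**Lemma 2.3.** *Let $M=10+4d\log_2(1+36/\eta^2)$, so that $M\le Cd\log(2d)$.*

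*(a) Suppose that each $V_n$ is uniform in $B(0,1)$ given the past. Let $\Omega$ be a fixed measurable set, and let $T'$ count the rounds with $(Z_n,k_n)\notin\Omega$. Then $\mathbb ET\le M\mu_b(\Omega)+2\,\mathbb ET'$.*

*(b) The player has a deterministic rule such that, for every opponent and every measurable $\Omega$, we have $T\le M\mu_b(\Omega)+2T'$. Here $T'$ counts the rounds with $B(Z_n,\rho_{k_n})\times\{k_n\}\not\subset\Omega$.*

The proof is in Appendix A. The next lemma connects the game to the algorithm.

**Lemma 2.4.** *In every stage, the index $K$ is high if it is tested, and the following hold.*

*(a) We have $f^\star\le\theta<f^\star+8b$, $\ \rho\le2\varepsilon_0$ and $\theta-f(Z)\le(1+7\eta)\rho$.*

*(b) Every later stage of the same class starts from a point $u'$ with $\|u'-Z\|>\rho+\eta b$.*

*(c) Suppose that the certificate still exceeds $\varepsilon$ at the end of the stage. If $s\in\{1,2\}$ and $\|z-Z\|\le(s-1)\rho$, then $z\in\mathcal X^+$ and $\bar r(z)\le(1+s\lambda+1/d)\rho$.*

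*Proof.* Answers have accuracy $\eta b\le\eta\rho_k$, so
$$k\text{ low}\ \Rightarrow\ \theta-f(z_k)\ge(1+2\eta)\rho_k,\qquad k\text{ high}\ \Rightarrow\ \theta-f(z_k)<(1+4\eta)\rho_k.\tag{2.3}$$
Also $f(z_k)\ge f^-(u)-\rho_k>\theta-8b-\rho_k$. A low index therefore has $\rho_k<4b/\eta\le\rho_K$, so $K$ is high.

(a) We have $f^\star\le\theta<f^-(u)+8b\le f^\star+8b$. The first query ensures that $\max f^+-\min f^-\le(2+2\eta)\varepsilon_0$. Hence $b\le\varepsilon_0$, and $\rho_k\le2\varepsilon_0$ for every low $k$ by (2.3).

If $0$ is high, the last claim follows from (2.3). Otherwise $k+1$ is high and $\|z_{k+1}-Z\|\le\eta\rho$, so
$$\theta-f(Z)\le\big((1+4\eta)(1+\eta)+\eta\big)\rho\le(1+7\eta)\rho.$$

(b) Let $y$ be the answer at $\pi(Z)$, and let $\theta'\le\theta$ be the value of $\theta$ in the later stage. Suppose that $\|u'-Z\|\le\rho+\eta b$. Then also $\|u'-\pi(Z)\|\le\rho+\eta b$.

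If $k$ is low, then $\theta'=f^+(u')\le y+\rho+2\eta b\le\theta-\eta b$, so the classes differ. If $k=0$ is high, then at the later stage
$$f^-(u')\ge y-(1+2\eta)b>\theta-(2+5\eta)b>\theta'-4b,$$
and the classes differ again.

(c) By (a), the certificate at the end of the stage is at most $\theta-f(Z)+2\eta b\le(1+9\eta)\rho$. So $\varepsilon\le(1+9\eta)\rho$.

At the start of the stage, let $i$ attain the minimum defining $f^+(x^\star)$, and set $D=\max(\|x^\star-x_i\|,\alpha_i/\eta)$. Since $f(x_i)\ge f^\star-\lambda D$, we have
$$\theta-f^\star\ge(1-\lambda)D\qquad\text{and}\qquad\varepsilon<\theta-(y_i-\alpha_i)\le\theta-f^\star+(\lambda+2\eta)D.$$
Use the first inequality if $D\ge\varepsilon$, and the second otherwise. In both cases, $f^\star+\varepsilon\le\theta+(\lambda+2\eta)\varepsilon$. Since $f(z)\ge f(Z)-(s-1)\lambda\rho$,
$$r(z)\le\big[1+7\eta+(s-1)\lambda+(\lambda+2\eta)(1+9\eta)\big]\rho\le(1+s\lambda+20\eta)\rho.$$
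Finally, $\mathrm{dist}(z,\mathcal X)\le\|z-u\|\le2\rho\le4\varepsilon_0$. ∎

*Proof of Theorem 2.2.*

**Step 1: counting stages.** Fix $\gamma\in[1,4]$, and for each $b$ let
$$\Omega_b=\{(z,k):\ z\in\mathcal X^+,\ \bar r(z)\le\gamma\rho_k\}.$$
Stop the algorithm between two stages, according to any stopping rule. By Lemma 2.4(b), the stages of a given class form a covering game. Call a stage *exceptional* if it is counted in $T'$ when Lemma 2.3 is applied to its class with $\Omega=\Omega_b$. We use part (a) of that lemma for $A_{\rm rand}$ and part (b) for $A_{\rm det}$.

By Lemma 2.4(a), for each $b$ the class lies in a nonrandom set of at most $8/\eta+1\le9/\eta$ values. The expected cost of all stages is therefore at most
$$C\log(2d)\Big[\frac{9M}{\eta}\sum_bc(\eta b)\,\mu_b(\Omega_b)+2\,\mathbb E\sum_{\text{exceptional stages}}c(\eta b)\Big].\tag{2.4}$$

To bound the first sum, fix $z\in\mathcal X^+$ and put $\ell=\bar r(z)/\gamma$. If $(z,k)\in\Omega_b$, then $b>\eta\rho_k/4\ge\eta\ell/4$. Since $\beta=\eta^2/16$, this gives $c(\eta b)\le c(\beta\bar r(z))$. Since $(1+\eta)^d\ge21/20$, for each $b$ we have
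$$\sum_{k:\,\rho_k\ge\ell}\rho_k^{-d}\le21\max(\ell,b)^{-d}.$$
The sum of the right-hand side over powers of two $b>\eta\ell/4$ is at most $21(3+\log_2(4/\eta))\ell^{-d}$. Integrating over $z$ yields
$$\sum_bc(\eta b)\,\mu_b(\Omega_b)\le C\log(2d)\,\gamma^d\bar J_\beta.$$
The first term of (2.4) is thus at most $Cd^2\log^3(2d)\,\gamma^d\bar J_\beta$.

**Step 2: the cost of one accurate query.** Let $R=\min(d\varepsilon,4\varepsilon_0)$. The ball $B(x^\star,R)$ is contained in $\mathcal X^+$, and on it $\bar r\le(1+1/d)R\le2d\varepsilon$. Indeed, $\bar r\le\varepsilon+R$ if $R=d\varepsilon$, and $\bar r\le2\varepsilon_0$ otherwise. Hence
$$\bar J_\beta\ge c(2d\beta\varepsilon)/e\ge c(\eta\varepsilon/8)/e.\tag{2.5}$$

**Step 3: the algorithms $A_{\rm rand}$ and $A_{\rm det}$.** Take $s=1$ and $s=2$ respectively, and $\gamma=1+s\lambda+1/d$. Then $\gamma^d\le e(1+s\lambda)^d$. Run stages as long as the certificate exceeds $\varepsilon$. Each of these stages has $8b>\varepsilon$. By Lemma 2.4(c), only a stage that ends with a certificate at most $\varepsilon$ can be exceptional, and there is at most one such stage.

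By (2.5), the second term of (2.4) and the initial query contribute at most $C\log(2d)\bar J_\beta$. The same bounds with $c=1$ show that the number of stages is almost surely finite, so a certificate at most $\varepsilon$ is reached. This proves the second and third inequalities.

**Step 4: the bound on $\sigma^*$.** Run $A_{\rm rand}$ against the environment $E_t(x,\alpha)=f(x)+\alpha$, starting new stages as long as $\max f^+>f^\star+(1-2\eta)\varepsilon$. By Lemma 2.4(a), each outcome satisfies
$$(1-2\eta)\,r(Z)\le\theta-f(Z)\le(1+7\eta)\rho.$$
Thus $r(Z)\le(1+10\eta)\rho$. Also $\mathrm{dist}(Z,\mathcal X)\le\rho\le2\varepsilon_0$. With $\gamma=1+1/d$, no stage is exceptional. By Step 1 and (2.5), some realization stops after finitely many queries, of total cost at most $Cd^2\log^3(2d)\bar J_\beta$.

Consider the deterministic algorithm that makes these same queries, then queries $x^\star$ with accuracy $\eta\varepsilon$, and always outputs (2.1). It is certified by Lemma 2.1. Against any $E\in\mathcal E(f)$, its answers are no larger than in the run above, so $\max f^+\le f^\star+(1-2\eta)\varepsilon$. Its last query gives $y_t-\alpha_t\ge f^\star-2\eta\varepsilon$. Its certificate is then at most $\varepsilon$, and (2.5) bounds the cost of the last query.

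The final claim of the theorem follows from (1.2). ∎

## 3. Lower Bounds

We first record a bound that holds for every function. It is the argument of [12, Theorem 3] with costs inserted, combined with a lemma of [5]. Extensions to the multi-fidelity model are also discussed in [12], and we claim no novelty for this statement.

**Proposition 3.1.** *If $\mathrm{Lip}(f)\le\lambda<1$ and $\varepsilon<\varepsilon_0/2$, every certified algorithm $A$, randomized or not, satisfies*
$$\sigma(A,f,\varepsilon)\ge\frac{J_1}{1+\kappa_d(\lambda)}.$$

The main result of this section is the following converse to Theorem 2.2.

**Theorem 3.2.** *There is $\varepsilon_1>0$, depending only on $\mathcal X$ and the norm, such that the following hold for all $\varepsilon<\varepsilon_1$, all $\lambda\in[0,1]$ and all non-increasing $c$.*

*(a) The function $f=0$ satisfies $\sigma^*(f,\varepsilon)\ge\bar J_1/18$.*

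*(b) For every randomized certified $A$, some $f$ with $\mathrm{Lip}(f)\le\lambda$ satisfies $\sigma(A,f,\varepsilon)\ge(1+\lambda)^d\bar J_1/18$.*

*(c) For every deterministic certified $A$, some $f$ with $\mathrm{Lip}(f)\le\lambda$ satisfies $\sigma(A,f,\varepsilon)\ge(1+2\lambda)^d\bar J_1/18$.*

**On the optimality of the bounds.** Under Assumption 1.2, each of the three bounds of Theorem 2.2 is therefore optimal up to $P_d$. This remains true among algorithms that know $\lambda$, $\varepsilon$ and $c$.

**On the exponential dependence.** Under the same assumption, the function in (c) satisfies $\sigma(A,f,\varepsilon)\ge(1+2\lambda)^d\sigma^*(f,\varepsilon)/P_d$. The function in (b) satisfies the analogous bound with base $1+\lambda$. So for fixed $\lambda>0$, no algorithm removes the exponential gap of [5] completely.

**On randomization.** On the function in (c), the fixed algorithm $A_{\rm rand}$ is cheaper than $A$ by a factor of at least $\big(\frac{1+2\lambda}{1+\lambda}\big)^d/P_d$. By [12, Theorem 7], the gain from randomization with exact evaluations is bounded for fixed $d$ and $\lambda<1$. We see that it can be exponential in $d$.

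The proofs use two lemmas. The two claims of the first one are adapted from [12, Lemma 2] and [5, Appendix B] respectively.

**Lemma 3.3.** *Run a deterministic certified algorithm against the noiseless environment of $f$, and suppose that $\xi_\tau\le\varepsilon$. Then every $x\in\mathcal X\setminus B(x_\tau^*,\varepsilon)$ satisfies*
$$\|x-x_t\|+\alpha_t\le r(x_t)\tag{3.1}$$
*for some $t\le\tau$. If $\varepsilon<\varepsilon_0/2$, then also $\min_{t\le\tau}\alpha_t\le\varepsilon$.*

*Proof.* Let $g$ be $1$-Lipschitz with $|g(x_t)-f(x_t)|\le\alpha_t$ for all $t\le\tau$. Some environment for $g$ gives the same answers, so $\max g-g(x_\tau^*)\le\varepsilon$.

Suppose that the first claim fails at $x$. For $\varepsilon'>\varepsilon$ close enough to $\varepsilon$, the function $g=\max\{f,\ f^\star+\varepsilon'-\|\cdot-x\|\}$ is of the above kind. It has $g(x)=f^\star+\varepsilon'$ and $g(x_\tau^*)\le f^\star$, a contradiction.

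Suppose that the second claim fails. Pick $\varepsilon'$ with $\varepsilon<\varepsilon'\le\min(\varepsilon_0/2,\min_t\alpha_t)$, and let
$$g=\min\{f+\varepsilon',\ f(x_\tau^*)-\varepsilon'+\|\cdot-x_\tau^*\|\}.$$
Then $|g-f|\le\varepsilon'$. By connectedness, some $x\in\mathcal X$ is at distance exactly $\varepsilon'$ from $x_\tau^*$. It satisfies $g(x)\geq f(x_\tau^*)=g(x_\tau^*)+\varepsilon'$, a contradiction. ∎

*Proof of Proposition 3.1.* Fix the seed, use the noiseless environment, and let $\tau$ be the first round with $\xi_\tau\le\varepsilon$. If there is none, there is nothing to prove.

If $x$ satisfies (3.1), then $r(x)\ge r(x_t)-\lambda\|x-x_t\|\ge\alpha_t$. For a given $t$, these points therefore contribute to $J_1$ at most
$$\frac{c(\alpha_t)}v\int_{B(x_t,r(x_t))}\frac{dx}{(r(x_t)-\lambda\|x-x_t\|)^d}=\kappa_d(\lambda)\,c(\alpha_t).$$
The ball $B(x_\tau^*,\varepsilon)$ contributes at most $c(\varepsilon)$, which is at most $\sum_{t\le\tau}c(\alpha_t)$ by the second claim of Lemma 3.3. By the first claim, these sets cover $\mathcal X$. ∎

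**Lemma 3.4.** *Let $f_0$ be $1$-Lipschitz with $\max f_0=0$. Let $\Gamma\subset\mathcal X$ satisfy $-f_0(x')\le(\|x'-x\|-\varepsilon)_+$ for all $x\in\Gamma$ and $x'\in\mathcal X$. Suppose that some probability measure $\nu$ on $\Gamma$ gives mass at most $1/n$ to every ball of radius $\varepsilon$, where $n\ge6$.*

*(a) For every deterministic certified $A$, there is a set $Q\subset\mathcal X$ of at most $n/2$ points with the following property. Every $1$-Lipschitz $f$ with $|f-f_0|\le\varepsilon$ on $\mathcal X$ and $f=f_0$ on $Q$ satisfies $\sigma(A,f,\varepsilon)\ge n\,c(\varepsilon)/3$.*

*(b) Suppose that the functions $f_z=f_0+\lambda(\varepsilon-\|\cdot-z\|)_+$, $z\in\Gamma$, are $1$-Lipschitz. For every randomized certified $A$, some $z\in\Gamma$ satisfies $\sigma(A,f_z,\varepsilon)\ge n\,c(\varepsilon)/6$.*

*Proof.* (a) Run $A$ against the noiseless environment of $f_0$, and call a query *fine* if $\alpha_t\le\varepsilon$. For $x\in\Gamma$, inequality (3.1) implies $\|x-x_t\|+\alpha_t\le\max(\varepsilon,\|x-x_t\|)$. Since $\alpha_t>0$, this forces the query to be fine and within distance $\varepsilon$ of $x$. By Lemma 3.3, a certificate at most $\varepsilon$ requires at least $n-1$ fine queries.

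Let $N=\lfloor n/2\rfloor\ge n/3$. Let $Q$ consist of the first $N$ fine query points, or all of them if there are fewer. Let $E^f\in\mathcal E(f)$ answer $f_0(x)$ when $|f(x)-f_0(x)|\le\alpha$, and $f(x)$ otherwise. The run against $E^f$ agrees with the previous run up to the $N$-th fine query, and forever if there is no such query. Hence $\sigma(A,E^f,\varepsilon)\ge Nc(\varepsilon)$.

(b) Draw $z$ from $\nu$, independently of the seed. For each seed, $\mathrm{dist}(z,Q)>\varepsilon$ with probability at least $1/2$, and then $f_z=f_0$ on $Q$. The environment $E^{f_z}$ does not depend on the seed, so Fubini's theorem gives the claim. ∎

*Proof of Theorem 3.2.* Apply Lemma 3.4 with $f_0=0$, $\Gamma=\mathcal X$, the uniform measure $\nu$, and $n=\mathrm{vol}(\mathcal X)/(v\varepsilon^d)$. Let $s=0,1,2$ in cases (a), (b), (c) respectively. Since $\bar r\geq\varepsilon$, it suffices to find $f$ whose cost is at least $n\,c(\varepsilon)/6$ and which satisfies
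$$\frac1v\int_{\mathcal X^+}\bar r^{-d}\le3n(1+s\lambda)^{-d}.\tag{3.2}$$
Outside $\mathcal X$ we have $\bar r\ge\max(\varepsilon,\mathrm{dist}(\cdot,\mathcal X)/2)$. By dominated convergence, $\mathcal X^+\setminus\mathcal X$ contributes $o(n)$ to (3.2) as $\varepsilon\to0$, uniformly in $f$. Since $n\to\infty$ and $(1+s\lambda)^{-d}\geq3^{-d}$, it remains to show that $\mathcal X$ contributes at most $2n(1+s\lambda)^{-d}+2^d$.

(a) Lemma 3.4(a) applies to $f=0$ for every $A$, and $\mathcal X$ contributes $n$.

(b) Take the function $f_z$ given by Lemma 3.4(b). Then $r=(1+\lambda)\varepsilon$ outside $B(z,\varepsilon)$, so $\mathcal X$ contributes at most $n(1+\lambda)^{-d}+1$.

(c) Take $Q$ from Lemma 3.4(a). Since $|Q|\le n/2$, some $z\in\mathcal X$ has $\mathrm{dist}(z,Q)>\varepsilon$. Define
$$f(x)=\lambda\max\big\{\varepsilon-\|x-z\|,\ -\min(\mathrm{dist}(x,Q),\varepsilon)\big\}.$$
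This function is $\lambda$-Lipschitz, vanishes on $Q$, and satisfies $|f|\le\varepsilon$. Its cost is therefore at least $n\,c(\varepsilon)/3$.

We have $f^\star=\lambda\varepsilon$, and outside $B(z,2\varepsilon)$,
$$r=(1+\lambda)\varepsilon+\lambda\min(\mathrm{dist}(\cdot,Q),\varepsilon).$$
The ball $B(z,2\varepsilon)$ contributes at most $2^d$. The other points at distance at least $\varepsilon$ from $Q$ contribute at most $n(1+2\lambda)^{-d}$. Assign each remaining point to a nearest element of $Q$. The points assigned to one element contribute at most
$$\int_0^1\frac{d\,t^{d-1}}{(1+\lambda+\lambda t)^d}\,dt\le\frac{1+2\lambda}{1+\lambda}\left[\Big(\frac t{1+\lambda+\lambda t}\Big)^d\right]_0^1\le2(1+2\lambda)^{-d}.$$
Since $|Q|\le n/2$, the total is at most $2n(1+2\lambda)^{-d}+2^d$. ∎

## 4. Special Cases: Smooth Maximizers and the Hypercube

Assumption 1.2 holds throughout this section. To compare $A_{\rm det}$ with $\sigma^*$, we must control the boundary term. The following lemma is proved in Appendix B.

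**Lemma 4.1.** *(a) If all maximizers of $f$ in $\mathcal X$ are interior, then $\bar J_\beta-J_\beta=O(1)$ and $J_1\to\infty$ as $\varepsilon\to0$.*

*(b) If $\mathcal X=[0,1]^d$ with the sup norm and $\pi$ clips the coordinates, then*
$$\bar J_\beta\le9(1+2\lambda)^d(1+4\lambda+4\varepsilon)^dJ_{\beta/3}.$$

**Smooth maximizers.** In this case no exponential factor remains, even if $\mathrm{Lip}(f)=L$. On the lower bound side, the localization follows the idea of [12, Theorem 8].

**Theorem 4.2.** *Let $f$ be $1$-Lipschitz. Suppose that its maximizers are interior to $\mathcal X$ and that $f$ is $C^1$ in a neighborhood of them. Then*
$$\limsup_{\varepsilon\to0}\frac{\sigma(A_{\rm det},f,\varepsilon)}{\sigma^*(f,\varepsilon)}\le P_d.$$

*Proof.* Let $\lambda'=1/(2d)$. The gradient vanishes on the compact set of maximizers. So there is $\delta_1>0$ such that the $2\delta_1$-neighborhood of this set lies in $\mathcal X$, and the gradient has dual norm at most $\lambda'$ there. Choose $\delta\in(0,\lambda'\delta_1]$ such that $\{x\in\mathcal X:\Delta(x)\le\delta\}$ lies within distance $\delta_1$ of the maximizers.

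Then $f$ is $\lambda'$-Lipschitz on this set. For pairs at distance at most $\delta_1$, use the mean value theorem. For the other pairs, use $|f(x)-f(x')|\le\delta$. Composing with $\pi$, the same holds on $\{z\in\mathbb R^d:\Delta(z)\le\delta\}$. We deduce that
$$\Delta(x)\le\tfrac\delta2\ \text{ and }\ f(x)-f(x')>\|x-x'\|-\tfrac\delta4\quad\Longrightarrow\quad|f(x)-f(x')|\le\lambda'\|x-x'\|.\tag{4.1}$$
Indeed, $\Delta\le\delta$ on $B(x,\delta/2)$. If $x'$ were outside this ball, cutting the segment $[x,x']$ at its boundary would give $f(x)-f(x')\le\|x-x'\|-(1-\lambda')\delta/2$, contrary to the hypothesis.

*Upper bound.* The proof of Lemma 2.4(c) uses $\lambda$ only for the pairs $(Z,z)$ and $(x^\star,x_i)$. Suppose that $\rho<\delta/8$. By Lemma 2.4(a), $\Delta(Z)$ and $\Delta(z)$ are at most $3\rho\le\delta$. Moreover,
$$f(x_i)+\|x^\star-x_i\|\le\theta\le f^\star+2\rho<f^\star+\delta/4,$$
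so (4.1) applies to $(x^\star,x_i)$. For such stages, Lemma 2.4(c) thus holds with $\lambda'$ in place of $\lambda$.

For every value of $\rho$, the points $z$ of Lemma 2.4(c) therefore satisfy $\min(\bar r(z),\delta/8)\le(1+2/d)\rho$. Repeat Steps 1 and 3 of the proof of Theorem 2.2 with $\gamma=1+2/d$ and with $\min(\bar r,\delta/8)$ in place of $\bar r$. This changes the integral by $O(1)$ as $\varepsilon\to0$. By Lemma 4.1(a) and (1.2),
$$\sigma(A_{\rm det},f,\varepsilon)\le P_dJ_1+O(1).$$

*Lower bound.* If $r(x)\le\delta/4$ and (3.1) holds, then $f(x)-f(x_t)=r(x_t)-r(x)>\|x-x_t\|-\delta/4$. By (4.1), the proof of Proposition 3.1 applies with $\lambda'$ to the part of $J_1$ over $\{r\le\delta/4\}$. The remaining part is $O(1)$, and $\kappa_d(\lambda')\le2$. Hence $3\sigma^*(f,\varepsilon)\ge J_1-O(1)$. Since $J_1\to\infty$, the theorem follows. ∎

**The hypercube.** Let $\mathcal X=[0,1]^d$ with the sup norm and $d\ge2$. Define the best worst-case ratio
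$$\mathrm{CR}_d(\lambda)=\inf_A\ \sup\Big\{\frac{\sigma(A,f,\varepsilon)}{\sigma^*(f,\varepsilon)}:\ \mathrm{Lip}(f)\le\lambda,\ 0<\varepsilon<1/d\Big\},$$
where $A$ ranges over deterministic certified algorithms.

**Theorem 4.3.** *For every $\lambda\in[0,1)$,*
$$\frac1{P_d}\max\big\{(1+2\lambda)^d,\ (1-\lambda)^{1-d}\big\}\ \le\ \mathrm{CR}_d(\lambda)\ \le\ P_d\,e^{8\lambda d}(1-\lambda)^{1-d}.$$

Thus $\mathrm{CR}_d(\lambda)$ is polynomial in $d$ exactly when $\lambda=O(\log d/d)$. For fixed $d$, it has order $(1-\lambda)^{1-d}$. In particular, in the boundary case $\mathrm{Lip}(f)=L$ raised in [5], the ratio $\mathrm{CR}_d(1)$ is infinite. We have not determined the exact exponential rate of $\mathrm{CR}_d(\lambda)$ for fixed $\lambda\in(0,1)$.

*Proof.* The upper bound combines Theorem 2.2, Lemma 4.1(b), (1.2) and Proposition 3.1. We use $(1+2\lambda)^{2d}(1+4\lambda+4/d)^d\le e^{4+8\lambda d}$ and $1+\kappa_d(\lambda)\le3(1-\lambda)^{1-d}$. The first lower bound combines Theorem 3.2(c) with the bound on $\sigma^*$ in Theorem 2.2.

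For the second lower bound we modify the valley function of [12, Theorem 5], by flattening its ridges and hiding a peak on one of them. Let $m$ be a large integer, and set
$$R=\frac1{2m},\qquad\varepsilon=\frac{d}{d-1}(1-\lambda)R,\qquad\Gamma=\{x\in\mathcal X:mx^{(1)}\in\mathbb Z\},\qquad f_0=-\lambda(\mathrm{dist}(\cdot,\Gamma)-\varepsilon)_+,$$
where $x^{(1)}$ is the first coordinate. Let $\nu$ be the uniform measure on $\Gamma$. Since $\varepsilon\le1/m$, a ball of radius $\varepsilon$ meets at most three of the $m+1$ hyperplanes defining $\Gamma$. We may therefore take
$$n=\frac m{3(2\varepsilon)^{d-1}}\ge\frac{m^d}{3e}(1-\lambda)^{1-d}$$
in Lemma 3.4. For $z\in\Gamma$,
$$f_z=\lambda\min\{\varepsilon-\mathrm{dist}(\cdot,\Gamma),\ (\varepsilon-\|\cdot-z\|)_+\},$$
which is $\lambda$-Lipschitz. By Lemma 3.4(b), every certified algorithm, even a randomized one, costs at least $n\,c(\varepsilon)/6$ on some $f_z$.

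An algorithm designed for $f_z$ can query $z$ and the centers of the $m^d$ subcubes of side $1/m$, all with accuracy $\alpha=\varepsilon/(4d)$. At each center $f_z\le\lambda(\varepsilon-R)$, and every point of $\mathcal X$ is within distance $R$ of a center. The answers thus prove that the maximum is at most $\lambda(\varepsilon-R)+R+2\alpha$. They also prove that the value at $z$ is at least $\lambda\varepsilon-2\alpha$. This certifies an error of at most $(1-\lambda)R+4\alpha=\varepsilon$. Hence
$$\sigma^*(f_z,\varepsilon)\le(m^d+1)\,c(\alpha)\le2m^d(8d)^pc(\varepsilon),$$
and the ratio is at least $(1-\lambda)^{1-d}/(36e\,(8d)^p)$. ∎

## Appendix A. Missing proof in Section 2

*Proof of Lemma 2.3.* By truncating the game and using monotone convergence, we may assume that $T$ is bounded. We may also assume that $\mu_b(\Omega)<\infty$. Write $\mu=\mu_b$ and $\omega_n=(Z_n,k_n)$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_2$ refer to $L^2(\mu)$. For $u\in\mathbb R^d$, let
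$$S(u)=\{(z,k):\|z-u\|\le\rho_k\},\qquad S^+(u)=\{(z,k):\|z-u\|\le\rho_k+\eta b/2\}.$$

A *forecast* for round $n$ is a probability density $\psi_n$ with respect to $\mu$ such that $\psi_n\le\mathbf 1_{S(u_n)}$. We write $\psi_n(S)=\int_S\psi_n\,d\mu$. If $V$ is uniform in $B(0,1)$ and $k$ is any random index, possibly depending on $V$, then the law of $(u_n+\rho_kV,k)$ has such a density. Indeed, for every index $j$ and measurable $U\subset\mathbb R^d$,
$$\mathbb P(k=j,\ u_n+\rho_jV\in U)\le\frac{\mathrm{vol}(U\cap B(u_n,\rho_j))}{v\rho_j^d}.$$

**Step 1: an inequality valid for all forecasts.** Let $G\subset\mathbb R^d$ be a maximal set with mutual distances greater than $\eta b/2$. Choose $g_n\in G$, as a function of $u_n$, with $\|g_n-u_n\|\le\eta b/2$. Then $\omega_n\in S(u_n)\subset S^+(g_n)$. By (2.2), $\omega_i\notin S^+(g_n)$ for $i<n$. In particular, the points $g_n$ are distinct.

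Define nonnegative weights on $G$ as follows. Start from $w_0=1$. At round $n$, leave the weights of $g_1,\dots,g_n$ unchanged, and for every other $g$ set
$$w_n(g)=w_{n-1}(g)\Big(1+\psi_n(S^+(g))-\mathbf 1\{\omega_n\in S^+(g)\}\Big).$$
Round $n$ only changes weights in $B(u_n,9b/\eta)$. This ball contains $g_n$, and by a volume comparison it contains at most $H=(1+36/\eta^2)^d$ points of $G$. So $W_n=\sum_g(w_n(g)-1)$ is a finite sum, and
$$\sum_{n\le T}w_T(g_n)\le W_T+TH.$$

Put $\Lambda_n=\sum_{i<n}\psi_i(S^+(g_n))$. Since $1+x\ge2^x$ on $[0,1]$,
$$w_T(g_n)=\prod_{i<n}\big(1+\psi_i(S^+(g_n))\big)\ge2^{\Lambda_n}.$$
Using $\log_2x\le x$, we get $\Lambda_n\le\log_2H+w_T(g_n)/H$. Moreover, $\|\psi_n\|_2\le1$ and $\sum_{i<n}\langle\psi_i,\psi_n\rangle\le\Lambda_n$. Therefore
$$\Big\|\sum_{n\le T}\psi_n\Big\|_2^2\le T+2\sum_{n\le T}\Lambda_n\le(3+2\log_2H)\,T+\frac{2W_T}H.\tag{A.1}$$

**Step 2: proof of (a).** Let $\psi_n$ be the conditional density of $\omega_n$ given everything that precedes the draw of $V_n$. Then $(W_n)$ is a martingale, bounded on our finite horizon, so $\mathbb EW_T=0$. Also $\mathbb E\sum_{n\le T}\psi_n(\Omega)=\mathbb ET-\mathbb ET'$. The Cauchy–Schwarz inequality and (A.1) give
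$$(\mathbb ET-\mathbb ET')^2\le\mu(\Omega)\,\mathbb E\Big\|\sum_{n\le T}\psi_n\Big\|_2^2\le M\mu(\Omega)\,\mathbb ET.$$
The left-hand side is at least $\mathbb ET\,(\mathbb ET-2\,\mathbb ET')$, which proves (a).

**Step 3: proof of (b).** For $\omega=(z,k)$, let $\phi_\omega$ be the indicator of $B(z,\rho_k)\times\{k\}$. It has integral $1$ and norm $1$. For a forecast $\psi$, let $\bar\psi=\int\phi_\omega\,\psi(\omega)\,d\mu(\omega)$. On the $k$-th copy of $\mathbb R^d$, this is the convolution of $\psi$ with the uniform distribution on $B(0,\rho_k)$. Hence $\psi\mapsto\bar\psi$ extends to a linear contraction of $L^2(\mu)$. Define
$$Y_n=\sum_{i\le n}(\phi_{\omega_i}-\bar\psi_i),\qquad\Phi_n=\|Y_n\|_2^2+\frac{2W_n}H.$$

Once $u_n$ is revealed, the player knows the function
$$F_n(\omega)=2\langle Y_{n-1},\phi_\omega\rangle-\frac2H\sum_{g\notin\{g_1,\dots,g_n\}}w_{n-1}(g)\,\mathbf 1\{\omega\in S^+(g)\},$$
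which is measurable and bounded on $S(u_n)$. The functions $\phi_{\omega_n}$ and $\bar\psi_n$ are nonnegative with norm at most $1$, so $\|\phi_{\omega_n}-\bar\psi_n\|_2^2\le2$. For any forecast $\psi_n$, it follows that
$$\Phi_n-\Phi_{n-1}\le2+F_n(\omega_n)-\int F_n\,\psi_n\,d\mu.\tag{A.2}$$

The player's rule is as follows.

- For $V\in B(0,1)$, let $F_n^*(V)=\max_{k<K}F_n(u_n+\rho_kV,k)$, and let $k(V)$ be the least maximizing index.
- Let $\psi_n$ be the density of $(u_n+\rho_{k(V)}V,\,k(V))$ for uniform $V$. The average of $F_n^*$ over $B(0,1)$ is then $\int F_n\psi_n\,d\mu$.
- Play a point $V_n$ at which $F_n^*$ is at most its average.

This rule does not depend on $\Omega$. Whichever $k_n$ the opponent picks, $F_n(\omega_n)\le F_n^*(V_n)\le\int F_n\psi_n\,d\mu$. By (A.2), $\Phi_T\le2T$. The contraction property and (A.1) then give
$$\Big\|\sum_{n\le T}\phi_{\omega_n}\Big\|_2^2\le2\|Y_T\|_2^2+2\Big\|\sum_{n\le T}\psi_n\Big\|_2^2\le(6+4\log_2H)\,T+2\Phi_T\le MT.$$
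Finally, $\int_\Omega\sum_{n\le T}\phi_{\omega_n}\,d\mu\ge T-T'$. By the Cauchy–Schwarz inequality, $(T-T')^2\le M\mu(\Omega)\,T$, and we conclude as in Step 2. ∎

## Appendix B. Some properties of the boundary term

*Proof of Lemma 4.1.* (a) Let $\delta_0=\min_{\partial\mathcal X}\Delta>0$. A point $z\notin\mathcal X$ at distance $t$ from $\mathcal X$ is at distance $t$ from $\partial\mathcal X$. Hence $\bar r(z)\ge\max(\delta_0-t,\,t/2)\ge\delta_0/3$, which bounds the boundary term independently of $\varepsilon$. Moreover,
$$J_1\ge\frac{c(2\varepsilon_0)}v\int_{\mathcal X}\frac{dx}{(\varepsilon+\|x-x^\star\|)^d},$$
and the right-hand side tends to infinity because $x^\star$ is interior.

(b) Let $h(t)=c(\beta t)\,t^{-d}$, which is non-increasing. Let $t_0=\lambda+\varepsilon$, so that $\max r\le t_0<2$.

For $t>0$, the set $\{\bar r\le t\}$ is contained in $[-2t,1+2t]^d$. The homothety that maps this cube onto $\mathcal X$ sends each of its points $z$ to within distance $2t$ of $\pi(z)$, as one checks coordinate by coordinate. Hence
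$$\mathrm{vol}\{\bar r\le t\}\le(1+4t)^d\,\mathrm{vol}\{x\in\mathcal X:r(x)\le(1+2\lambda)t\}.$$
The layer-cake formula then gives
$$\int_{\{\bar r\le t_0\}}h(\bar r)\le(1+4t_0)^d\int_{\mathcal X}h\Big(\frac r{1+2\lambda}\Big)\le(1+4t_0)^d(1+2\lambda)^d\,vJ_{\beta/3}.$$

On the rest of $\mathcal X^+$ we have $\bar r=\mathrm{dist}(\cdot,\mathcal X)/2\in(t_0,2]$. The integral of $h(\bar r)$ there is at most
$$c(\beta t_0)\int_{t_0}^2\frac{4d\,(1+4t)^{d-1}}{t^d}\,dt\le8\,c(\beta t_0)\int_{t_0}^2\frac{d\,(4+1/t)^{d-1}}{t^2}\,dt\le8(1+4t_0)^dh(t_0).$$
Since $h(t_0)\le\int_{\mathcal X}h(r)\le vJ_{\beta/3}$, adding the two bounds proves the claim. ∎
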